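\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithmic}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\alg}{\mathcal{A}}
\newcommand{\hyb}{\mathcal{H}}

\title{Differentially Private Connectivity Hierarchies\\ with Polylogarithmic Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dhulipala, Li and Liu~\cite{DLL23} released all core numbers of a graph under $\eps$-edge differential privacy with additive error $O(\log(n)/\eps)$. They remarked that the hierarchy of \emph{connected} cores cannot be released privately. We show that it can, once connectivity is given polylogarithmic slack, and that the same holds for a large class of hierarchies defined by submodular cuts. Our main result is a polynomial-time $(\eps,\delta)$-differentially private algorithm that outputs the maximal $k$-edge-connected subgraphs for all $k$ at once, with no multiplicative error and additive error $O(\log^3(n/\delta)/\eps)$. It works for undirected and directed graphs, and extends to hypergraphs of any rank.

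Private peeling algorithms usually publish each step. This is not an option here: in a directed graph, publishing even the first cut forces error $\Omega(n)$. We instead hide the steps, and use a monotone coupling to show that the final partition forgets the ones that are not private.

For undirected graphs we also obtain error $O(\log^2(n)/\eps)$ under pure differential privacy, in exponential time. Error $\Omega(\log(n)/\eps)$ is necessary, and the truss and vertex-connectivity hierarchies require polynomial error.
\end{abstract}

\section{Introduction}

Core numbers say how deeply each vertex is embedded in a graph, but not which vertices belong together. Two disjoint cliques of the same size receive the same numbers. Applications that look for communities therefore compute a \emph{hierarchy}: a nested family of vertex sets that become more cohesive as they get smaller. Standard examples are the connected components of the $k$-cores~\cite{SP16} and the maximal $k$-edge-connected subgraphs of an undirected~\cite{Mat72} or directed~\cite{CHI17} graph. The undirected version of the latter also defines the edge strengths used in cut sparsification~\cite{BK96}.

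Private core numbers are well understood. Following Dhulipala et al.~\cite{DLR22}, Dhulipala, Li and Liu~\cite{DLL23} obtained purely additive error $O(\log(n)/\eps)$, and Henzinger, Sricharan and Zhu~\cite{HSZ24} showed that logarithmic error is necessary. The hierarchy was set aside in a footnote of~\cite{DLL23} as impossible to release. For the exact hierarchy this is correct, because one edge can join two cores. But one edge can also change $n$ core numbers, and these can be approximated very well. This paper asks whether the hierarchy can be approximated as well.

The multidimensional AboveThreshold (MAT) mechanism of~\cite{DLL23} publishes every vertex as it is peeled, using noise proportional to the number of tests that an edge influences. A hierarchy is computed by removing small \emph{cuts}, which causes two difficulties. The first is that an edge lies in exponentially many cuts. The second is more serious: the cuts themselves may be impossible to publish. In a directed graph, no private algorithm can find a cut within $o(n)$ of the minimum. We show that the outcome of the whole sequence of cuts can nevertheless be released with polylogarithmic error.

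\subsection{Our Contributions}

The vertex set $V$ is public and $n=|V|\ge2$. Throughout, $0<\eps\le1$ and $0<\delta\le1/2$. A \emph{split} of a set $C\subseteq V$ is an ordered partition $X=(A,B)$ of $C$ into two nonempty sets. It \emph{divides} a set $D$ if $D\subseteq A\cup B$ and $D$ meets both $A$ and $B$. In a simple graph, directed or not, $w(A,B)$ is the number of edges from $A$ to $B$.

\begin{definition}
The \emph{edge connectivity} of a set $C$ with $|C|\ge2$ is the minimum of $w(A,B)$ over its splits. The \emph{strength} of a pair of vertices is the largest edge connectivity of a set containing both.
\end{definition}

\begin{definition}
A \emph{hierarchy} is a sequence $P_1,P_2,\ldots$ of partitions of $V$, each refining the one before. A hierarchy $P_1,\ldots,P_n$ has \emph{error} $\alpha$ if, for each $k$, every non-singleton part of $P_k$ has edge connectivity at least $k-\alpha$, and every set of edge connectivity more than $k+\alpha$ lies within one part of $P_k$.
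\end{definition}

Such a hierarchy determines the strengths of all pairs to within $\alpha+1$.

\begin{theorem}\label{thm:digraph}
For directed and undirected graphs, there is a polynomial-time $(\eps,\delta)$-edge differentially private algorithm that always outputs a hierarchy with error $O(\log(n)\log(n/\delta)\log(1/\delta)/\eps)$.
\end{theorem}

The proof uses only three properties of cuts, which we isolate next.

\begin{definition}\label{def:conn}
A \emph{connectivity function} $c$ assigns a real number to each split of each subset of $V$, subject to the following conditions.
\begin{itemize}
\item[(M)] $c(A',B')\le c(A,B)$ whenever $A'\subseteq A$ and $B'\subseteq B$.
\item[(S)] If $(A,B)$ and $(A',B')$ split the same set, $A\cap A'\ne\emptyset$ and $B\cap B'\ne\emptyset$, then
\[c(A\cap A',B\cup B')+c(A\cup A',B\cap B')\le c(A,B)+c(A',B').\]
\end{itemize}
Two sequences $(c_1,\ldots,c_L)$ and $(c_1',\ldots,c_L')$ of connectivity functions are \emph{neighboring} if, possibly after exchanging them,
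\begin{itemize}
\item[(N)] there is a set $J\subseteq V$ such that, for all $i$, we have $c_i\le c_i'\le c_i+1$, and $c_i'(X)=c_i(X)$ unless $X$ divides $J$.
\end{itemize}
\end{definition}

For graphs, $J$ is the pair of endpoints of the added edge. Our main theorem is the following.

\begin{theorem}\label{thm:main}
There is an $(\eps,\delta)$-differentially private algorithm that takes connectivity functions $c_1,\ldots,c_L$, given by value oracles, and in time $\mathrm{poly}(n,L)$ outputs a hierarchy $P_1,\ldots,P_L$. For a number
\[\alpha=O\big(\log(n)\log(nL/\delta)\log(1/\delta)/\eps\big)\]
depending only on $n,L,\eps,\delta$, the following hold for all $i$ with probability $1$:
\begin{itemize}
\item[(i)] every split $X$ of a part of $P_i$ has $c_i(X)\ge-\alpha$;
\item[(ii)] if $c_j(X)>\alpha$ for every split $X$ of a set $C$ and every $j\le i$, then $C$ lies within one part of $P_i$.
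\end{itemize}
\end{theorem}

The theorem covers weighted graphs and directed hypergraphs, with no dependence on the size of the hyperedges. It also gives the approximate form of the hierarchy discussed in~\cite{DLL23}.

\begin{theorem}\label{thm:cores}
For undirected graphs, there is a polynomial-time $(\eps,\delta)$-edge differentially private algorithm that outputs a hierarchy $P_1,\ldots,P_n$ with the following properties, where $\alpha=O(\log^3(n/\delta)/\eps)$. Every non-singleton part of $P_k$ induces a connected subgraph of minimum degree at least $k-\alpha$. Every set with induced minimum degree more than $k+\alpha$ and edge connectivity more than $2\alpha+1$ lies within one part of $P_k$.
\end{theorem}

In undirected graphs the cuts can be published, and a different mechanism gives pure privacy.

\begin{theorem}\label{thm:pure}
For undirected graphs, there is an exponential-time $\eps$-edge differentially private algorithm that outputs a hierarchy with error $O(\log^2(n)/\eps)$ with probability $1-O(n^{-3})$.
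\end{theorem}

Finally, we prove limits on these results. The \emph{truss number} of an edge is the largest $k$ such that the edge belongs to a subgraph in which every edge is in at least $k$ triangles. The \emph{cohesion} of a pair of vertices is the largest vertex connectivity of a subgraph containing both~\cite{MW03}. An algorithm \emph{estimates} such a quantity with error $\alpha$ if it outputs a number for every pair and, with probability at least $0.99$, is within $\alpha$ wherever the quantity is defined.

\begin{theorem}\label{thm:lower}
Let $\eps\le1$ and $\delta\le0.01$. Every $(\eps,\delta)$-edge differentially private algorithm that
\begin{itemize}
\item[(a)] estimates strengths has error $\Omega(\min\{n,\log(n)/\eps\})$, provided $\delta\le n^{-2}$;
\item[(b)] outputs a split $(A,B)$ of $V$ has $\mathbb{E}[w(A,B)]=\Omega(n)$ on some directed graph with minimum cut $0$;
\item[(c)] estimates truss numbers has error $\Omega(\sqrt n)$;
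\item[(d)] estimates cohesion has error $\Omega(n^{1/4})$.
\end{itemize}
\end{theorem}

All our algorithms are for the central model. We do not determine the optimal power of $\log n$, and we leave open whether Theorem~\ref{thm:digraph} holds for directed graphs under pure privacy.

\subsection{Related Work}

We know of no earlier private algorithm for these hierarchies with polylogarithmic additive error. The closest result is that of Gupta et al.~\cite{GLM10}, who release one undirected global minimum cut with error $O(\log(n)/\eps)$. This is the first step of the undirected decomposition. It relies on cut counting, which fails for directed graphs and hypergraphs.

Other private cut problems have much larger error. A minimum $s$--$t$ cut requires error $\Omega(n)$~\cite{DMN23}, and Theorem~\ref{thm:lower}(b) adapts that argument. Gomory--Hu trees can be released with error $\tilde O(n/\eps)$~\cite{ACD25}. Synthetic graphs that preserve all cuts up to a constant factor have nearly linear additive error~\cite{EKK26,LM26}. These bounds say nothing about strengths in a simple graph, which are less than $n$. Aamand et al.~\cite{ACD26} study the values of all minimum $s$--$t$ cuts. Those values allow paths through weakly connected vertices, and differ from strengths: the two high-degree vertices of $K_{2,n-2}$ have minimum cut $n-2$ and strength $2$.

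Several of our tools have precedents. Charging a record only for the step that removes it goes back to the set cover analysis of~\cite{GLM10}, and was developed in~\cite{KMS21,CL23}. Lemma~\ref{lem:exit} is a continuous-time form of that argument. Ghazi et al.~\cite{GKK24} make such algorithms purely private by subsampling the records; we add rare fake records instead, which preserves purely additive error. A bias toward small sides of cuts appears in~\cite{ACD25}. Hiding intermediate states is the theme of privacy amplification by iteration~\cite{FMTT18}, which uses contraction in a norm. We use a monotone coupling of the kind familiar from particle systems~\cite{Lig85}. The main new ingredients are Theorem~\ref{thm:fast} and the construction of a monotone process on classes of cuts in Section~\ref{sec:main}.

\section{Differential Privacy Background}

Two graphs on $V$ are \emph{neighboring} if they differ in one edge.

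\begin{definition}
An algorithm $\alg$ is \emph{$(\eps,\delta)$-differentially private} if $\Pr[\alg(x)\in O]\le e^{\eps}\Pr[\alg(x')\in O]+\delta$ for all neighboring inputs $x,x'$ and all events $O$. The case $\delta=0$ is called \emph{pure}, or $\eps$-differential privacy.
\end{definition}

We use two standard facts~\cite{DR14}. Post-processing preserves privacy. For inputs $x,x'$ joined by $t$ neighboring steps, group privacy gives
\begin{equation}\label{eq:group}
\Pr[\alg(x)\in O]\le e^{\eps t}\Pr[\alg(x')\in O]+\delta\sum_{j<t}e^{\eps j}.
\end{equation}

We write $\tv$ for total variation distance. For partitions, $P\preceq Q$ means that $P$ refines $Q$, and $|P|$ is the number of parts. If $X=(A,B)$ splits a part of $P$, then $P/X$ is $P$ with that part replaced by $A$ and $B$. If $X$ divides $D$, then $X|D=(A\cap D,B\cap D)$.

\section{Hidden Splitting Processes}

A \emph{splitting process} has a family of partitions of $V$ as its states. Each state $P$ has finitely many \emph{moves}. A move $K$ has a rate $\rho(K)>0$ and leads to a strictly finer state $P/K$. The process is the continuous-time Markov chain with these rates, stopped by an independent clock of rate $1$. Equivalently, at each step it stops with weight $1$ or takes move $K$ with weight $\rho(K)$. Only the final state is released. We denote it by $\out(P)$ when the process starts at $P$.

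\begin{definition}\label{def:monotone}
A splitting process is \emph{monotone} if the following holds for all states $P\preceq Q$. Every move $K$ of $Q$ either satisfies $P\preceq Q/K$, or is assigned a move $\bar K$ of $P$ with $\rho(\bar K)\ge\rho(K)$ and $P/\bar K\preceq Q/K$. Distinct moves are assigned distinct moves.
\end{definition}

The next theorem says that an observer cannot tell whether a fast move was made before the process started. The move need not be likely to happen first, since many other moves may be faster.

\begin{theorem}\label{thm:fast}
In a monotone splitting process, every move $K$ of a state $Q$ satisfies
\[\tv\big(\out(Q),\out(Q/K)\big)\le n/\rho(K).\]
\end{theorem}

\begin{proof}
We couple two copies of the process, in states $P\preceq Q$, as follows. They share the stopping clock. Each move $K'$ of $Q$ occurs at rate $\rho(K')$, together with its assigned move if it has one. Each move of $P$ also occurs alone, at the part of its rate that is left over. By Definition~\ref{def:monotone} the leftover rates are nonnegative, both copies have the correct law, and the order is preserved. Hence $\out(P)\preceq\out(Q)$ in this coupling.

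Let $N(P)=\mathbb{E}\,|\out(P)|$. A strict refinement has at least one more part, so
\begin{equation}\label{eq:tv}
0\le\tv(\out(P),\out(Q))\le N(P)-N(Q)\qquad\text{whenever }P\preceq Q.
\end{equation}
Conditioning on the first step from $Q$ gives $(1+\sum_{K'}\rho(K'))N(Q)=|Q|+\sum_{K'}\rho(K')N(Q/K')$, that is,
\[\sum_{K'}\rho(K')\big(N(Q/K')-N(Q)\big)=N(Q)-|Q|\le n.\]
By~\eqref{eq:tv} every term is nonnegative. Thus $N(Q/K)-N(Q)\le n/\rho(K)$, and~\eqref{eq:tv} finishes the proof.
\end{proof}

Theorem~\ref{thm:fast} will handle the steps that depend discontinuously on the input. The following lemma handles the steps whose rates change only slightly.

\begin{lemma}\label{lem:exit}
Consider two continuous-time Markov chains with the same initial state and the same finite acyclic set of transitions, with rates $\rho$ and $\tilde\rho$ and laws $\Pr$ and $\widetilde{\Pr}$. Some transitions are marked, and every trajectory uses at most one of these. Suppose $\tilde\rho=\rho$ on unmarked transitions and $e^{-\eta}\rho\le\tilde\rho\le\rho$ on marked ones. Then for every event $O$ and every $u>0$,
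\[\Pr[O]\le e^{\eta}\,\widetilde{\Pr}[O]\qquad\text{and}\qquad\widetilde{\Pr}[O]\le e^{(e^\eta-1)u}\Pr[O]+e^{-u}.\]
\end{lemma}

\begin{proof}
The density of a trajectory, including its holding times, is the product of the rates of its transitions times $\exp(-\int\text{total outgoing rate})$. Let $U$ be the time integral of the total $\tilde\rho$-rate of the marked transitions out of the current state. At most one factor of the product differs between the chains, and $0\le\rho-\tilde\rho\le(e^\eta-1)\tilde\rho$ on marked transitions. So the ratio of the second density to the first lies in $[e^{-\eta},e^{(e^\eta-1)U}]$. The second chain can be simulated by taking a marked transition at the moment when the integral defining $U$ reaches an independent exponential variable of mean $1$. Hence $\widetilde{\Pr}[U>u]\le e^{-u}$, and both inequalities follow.
\end{proof}

\section{Differentially Private Connectivity Hierarchies}\label{sec:main}

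Section~\ref{sec:variant} adds a size penalty to the non-private algorithm and describes the resulting structure of the small cuts. Section~\ref{sec:private} turns this structure into a private algorithm. Section~\ref{sec:efficient} implements it in polynomial time, which completes the proof of Theorem~\ref{thm:main}. We use the parameters
\begin{equation}\label{eq:params}
\eta=\frac{\eps}{2\ln(2/\delta)},\qquad R=\frac{8Ln^4}{\delta},\qquad \Delta=\frac{2\ln R}{\eta},\qquad \Gamma=500\Delta,\qquad \alpha=2\Gamma\ln n.
\end{equation}
Note that $\eta\le\eps/2$ and $1\le\Delta\le\alpha$.

\subsection{A Penalized Form of the Classical Algorithm}\label{sec:variant}

Fix a connectivity function $c$. The classical algorithm applies splits of negative value until none is left; for $c=w-k$ it finds the maximal $k$-edge-connected subgraphs. We run it on the penalized cost
\[\phi(A,B)=c(A,B)+\Gamma\ln|A|+\Gamma\ln|B|.\]
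This cost satisfies (M), and $c\le\phi\le c+\alpha$. Call a set \emph{stable} if all its splits have $\phi\ge0$, so that singletons are stable. Call a partition stable if all its parts are.

\begin{lemma}\label{lem:closure}
Every partition $P$ has a coarsest stable refinement $\cl(P)$, and $P\preceq Q$ implies $\cl(P)\preceq\cl(Q)$. If $X$ splits a part of $P$ and $\phi(X)<0$, then $\cl(P/X)=\cl(P)$.
\end{lemma}

\begin{proof}
Let $C$ and $C'$ be intersecting stable sets. Any split of $C\cup C'$ divides one of them, so it has $\phi\ge0$ by (M). Thus the maximal stable subsets of the parts of $P$ form a partition, which is $\cl(P)$. This description is monotone in $P$. By (M), a split of negative cost divides no stable set, which gives the last claim.
\end{proof}

In particular, applying splits of negative cost in any order produces $\cl(P)$.

We now study the splits of a stable partition whose cost is close to zero. There may be exponentially many. To group them, we replace each logarithm by a tangent line. For a \emph{type} $\sigma=(s,t)\in[n]^2$, let
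\[\phi_\sigma(A,B)=c(A,B)+\Gamma\Big(\frac{|A|}{s}-1+\ln s\Big)+\Gamma\Big(\frac{|B|}{t}-1+\ln t\Big).\]
The added terms are increasing and affine in the sizes, so $\phi_\sigma$ satisfies (M) and (S). With $q(x)=x-1-\ln x\ge0$,
\begin{equation}\label{eq:gap}
\phi_\sigma(A,B)-\phi(A,B)=\Gamma\,q(|A|/s)+\Gamma\,q(|B|/t).
\end{equation}
Hence $\phi=\min_\sigma\phi_\sigma$, and the minimum is attained at $\sigma=(|A|,|B|)$.

\begin{lemma}\label{lem:size}
If $(A,B)$ splits a stable set and $\phi_\sigma(A,B)\le2\Delta$, then $|A|/s$ and $|B|/t$ lie in $[0.9,1.1]$.
\end{lemma}

\begin{proof}
Since $\phi(A,B)\ge0$, both values of $q$ in~\eqref{eq:gap} are at most $2\Delta/\Gamma=0.004$. The function $q$ is convex and vanishes at $1$, while $q(0.9)$ and $q(1.1)$ exceed $0.004$.
\end{proof}

\begin{definition}
A \emph{candidate} of a stable partition $P$ is a pair $(\sigma,X)$ such that $X$ splits a part of $P$ and $\phi_\sigma(X)\le\Delta$. Two candidates $(\sigma,(A,B))$ and $(\sigma',(A',B'))$ are \emph{equivalent} if $\sigma=\sigma'$, $A\cap A'\ne\emptyset$ and $B\cap B'\ne\emptyset$.
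\end{definition}

The next lemma is the reason for the penalty. After taking the closure, it does not matter which of two equivalent splits was applied.

\begin{lemma}\label{lem:classes}
Equivalence of candidates is an equivalence relation with at most $n^4$ classes. If $(\sigma,X)$ and $(\sigma,X')$ are equivalent, then $\cl(P/X)=\cl(P/X')$.
\end{lemma}

\begin{proof}
Let $X=(A,B)$ and $X'=(A',B')$ be equivalent candidates of type $\sigma=(s,t)$. They split the same part. By (S), the $\phi_\sigma$-costs of $(A\cap A',B\cup B')$ and $(A\cup A',B\cap B')$ sum to at most $2\Delta$. Both are nonnegative by stability, so each is at most $2\Delta$. Lemma~\ref{lem:size} gives
\begin{equation}\label{eq:overlap}
|A\cap A'|\ge0.9s\qquad\text{and}\qquad|B\cap B'|\ge0.9t.
\end{equation}
If $X'$ is also equivalent to $(A'',B'')$, then $A\cap A'$ and $A''\cap A'$ each have at least $0.9s$ elements, while $|A'|\le1.1s$. So $A$ meets $A''$, and likewise $B$ meets $B''$. This proves transitivity. A class is determined by its type and by any pair in $A\times B$ for any one member, so there are at most $n^4$ classes.

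For the last claim, let $D$ be a stable set within a part of $P/X$. We show that $X'$ does not divide $D$. Otherwise $D\subseteq A$ or $D\subseteq B$. In the first case $B'\cap D\subseteq B'\setminus B$, so restricting $X'$ to $D$ removes at least $0.9t$ vertices from $B'$, by~\eqref{eq:overlap}. Together with (M), this gives
\[\phi(X'|D)\le\phi_\sigma(X'|D)\le\phi_\sigma(X')-0.9\Gamma<0,\]
contradicting the stability of $D$. In the second case the restriction removes at least $0.9s$ vertices from $A'$, with the same result. Hence $\cl(P/X)\preceq\cl(P/X')$, and the reverse holds by symmetry.
\end{proof}

We can now define the \emph{splitting process of $c$}. Its states are the stable partitions, and the moves of $P$ are the classes of candidates of $P$. For a class $K$, put
\[P/K=\cl(P/X)\ \text{ for any }(\sigma,X)\in K,\qquad \phi(K)=\min_{(\sigma,X)\in K}\phi_\sigma(X),\qquad \rho(K)=R\,e^{-\eta\phi(K)}.\]
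The rate falls from $R$ at cost $0$ to $1/R$ at cost $\Delta$. It depends only on the cheapest member of the class, not on the number of members, and this is needed for the next lemma.

\begin{lemma}\label{lem:monotone}
The splitting process of $c$ is monotone.
\end{lemma}

\begin{proof}
Let $P\preceq Q$ be stable. For each class $K$ of $Q$, fix a cheapest member $(\sigma,X)$, and write $X=(A,B)$. If $X$ divides no part of $P$, then $P$ is a stable refinement of $Q/X$, so $P\preceq Q/K$.

Suppose $X$ divides a part $D$ of $P$. By (M), $\phi_\sigma(X|D)\le\phi(K)\le\Delta$, so $(\sigma,X|D)$ is a candidate of $P$. Let $\bar K$ be its class; then $\rho(\bar K)\ge\rho(K)$. By Lemma~\ref{lem:size}, $|A\cap D|\ge0.9s$ and $|A|\le1.1s$. So $D$ contains more than half of $A$, and is therefore the only part of $P$ that $X$ divides. Hence $P/(X|D)\preceq Q/X$, and taking closures gives $P/\bar K\preceq Q/K$.

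Finally, suppose $\bar K_1=\bar K_2$. Then the two restricted splits have the same type and intersect on both sides. The unrestricted splits then do so too, and $K_1=K_2$.
\end{proof}

\subsection{The Private Algorithm}\label{sec:private}

Algorithm~\ref{alg:main} runs the splitting processes of $c_1,\ldots,c_L$ in turn. It adds no noise to the closure steps, which can depend very sharply on a single edge.

\begin{algorithm}[ht]
\caption{Private Connectivity Hierarchy}\label{alg:main}
\textbf{Input:} Connectivity functions $c_1,\ldots,c_L$, privacy parameters $\eps,\delta$.\\
\textbf{Output:} A hierarchy $P_1,\ldots,P_L$.
\begin{algorithmic}[1]
\STATE Set the parameters as in~\eqref{eq:params}, and let $P\leftarrow\{V\}$
\FOR{$i=1,\ldots,L$, with closures, classes and rates defined by $c_i$}
\STATE $P\leftarrow\cl(P)$
\REPEAT
\STATE Draw either STOP, with weight $1$, or a class $K$ of $P$, with weight $\rho(K)$
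\STATE If a class $K$ was drawn, set $P\leftarrow P/K$
\UNTIL{STOP is drawn}
\STATE Release $P_i\leftarrow P$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:privacy}
Algorithm~\ref{alg:main} is $(\eps,\delta)$-differentially private.
\end{theorem}

\begin{proof}
Let $(c_i)$, $(c_i')$ and $J$ be as in (N), and let $\alg$ and $\alg'$ be the two executions. Primed symbols refer to the second input, and we omit the level $i$. We have $\phi_\sigma\le\phi'_\sigma\le\phi_\sigma+1$, so every $c$-stable partition is $c'$-stable. Say that a partition \emph{separates} $J$ if no part contains $J$. From such a partition onward, the two inputs agree on every split that can be examined, at every level.

At a $c$-stable partition, every $c'$-candidate is a $c$-candidate, and the test for equivalence does not involve costs. Thus the $c'$-classes are exactly the nonempty sets obtained by intersecting a $c$-class with the set of $c'$-candidates. For a $c$-class $K$, let $\phi'(K)=\min_{(\sigma,X)\in K}\phi_\sigma'(X)$. We interpolate using two hybrids, both of which stay in $c$-stable states.
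\begin{itemize}
\item $\hyb_1$ uses the classes and rates of $c'$, but computes all closures with $c$.
\item $\hyb_2$ uses the classes and closures of $c$, and gives class $K$ the rate $\tilde\rho(K)=Re^{-\eta\phi'(K)}$.
\end{itemize}

\emph{From $\alg'$ to $\hyb_1$.} Run the two with the same randomness until they first take the closure of a partition $P$ with $\cl(P)\ne\cl'(P)$. If this never happens, their outputs agree. Otherwise condition on the history so far, and let $Q=\cl'(P)$. Since $\cl(P)\preceq Q\preceq P$, we have $\cl(Q)=\cl(P)\ne Q$. So some split $X=(A,B)$ of a part of $Q$ has
\[\phi(X)<0\le\phi'(X)<1.\]
The two inputs differ on $X$, so $X$ divides $J$. With type $(|A|,|B|)$, the split $X$ is a $c'$-candidate of $Q$, and its $c'$-class $K$ has rate at least $Re^{-\eta}$. Because $Q/X$ separates $J$, this move leads to
\[\cl'(Q/X)=\cl(Q/X)=\cl(Q)=\cl(P),\]
where the middle equality is Lemma~\ref{lem:closure}.

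Thus $\alg'$ continues from $Q$, while $\hyb_1$ continues from $Q/K$. The latter separates $J$, so from now on $\hyb_1$ follows the same rules as $\alg'$. Apply Lemma~\ref{lem:monotone} and Theorem~\ref{thm:fast} to the splitting process of $c'$. The partitions released at the current level are within total variation distance $e^\eta n/R$. Later outputs are obtained from these by the same random map. Hence $\tv(\alg',\hyb_1)\le3n/R$.

\emph{From $\hyb_1$ to $\hyb_2$.} A $c$-class with $\phi'(K)\le\Delta$ corresponds to a move of $\hyb_1$ with the same rate and the same target, and every move of $\hyb_1$ arises in this way. The other classes are extra moves of $\hyb_2$, each of rate less than $Re^{-\eta\Delta}=1/R$. In each level, the probability that an extra move occurs before STOP is at most $n^4/R$. So $\tv(\hyb_1,\hyb_2)\le Ln^4/R$, and
\begin{equation}\label{eq:hyb}
\tv(\alg',\hyb_2)\le2Ln^4/R=\delta/4.
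\end{equation}

\emph{From $\hyb_2$ to $\alg$.} View both as Markov chains on pairs (level, partition), where STOP is a transition of rate $1$ to the start of the next level, or to a final state. They have the same initial state and transitions, and $e^{-\eta}\rho\le\tilde\rho\le\rho$. Mark the moves on which the rates differ. The $c$-cheapest member of a marked class must divide $J$. So $J$ lies within a part before a marked move and is separated after it, and a trajectory contains at most one marked move. Apply Lemma~\ref{lem:exit} with $u=\ln(2/\delta)$, for which $(e^\eta-1)u\le2\eta u=\eps$. Together with~\eqref{eq:hyb}, this gives, for every set $O$ of outputs,
\begin{align*}
\Pr[\alg'\in O]&\le e^{\eps}\Pr[\alg\in O]+\delta/2+\delta/4,\\
\Pr[\alg\in O]&\le e^{\eta}\big(\Pr[\alg'\in O]+\delta/4\big)\le e^{\eps}\Pr[\alg'\in O]+\delta.\qedhere
\end{align*}
\end{proof}

\begin{theorem}
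The output of Algorithm~\ref{alg:main} always satisfies (i) and (ii) of Theorem~\ref{thm:main}.
\end{theorem}

\begin{proof}
The partition $P_i$ is $c_i$-stable, so every split $X$ of one of its parts has $c_i(X)\ge\phi(X)-\alpha\ge-\alpha$. For (ii), every split $X$ applied in level $j$, whether by a move or a closure, has $c_j(X)\le\phi(X)\le\Delta\le\alpha$. If $j\le i$ and $X$ divided $C$, then (M) would give $c_j(X|C)\le\alpha$, contrary to the assumption on $C$.
\end{proof}

\subsection{Implementation in Polynomial Time}\label{sec:efficient}

We count operations on real numbers and draws from explicit distributions at unit cost.

\begin{lemma}
Algorithm~\ref{alg:main} can be implemented in time $\mathrm{poly}(n,L)$.
\end{lemma}

\begin{proof}
For every type $\sigma$ and every ordered pair $(a,b)$ in a common part of the current partition, minimize $\phi_\sigma$ over the splits $(A,B)$ of that part with $a\in A$ and $b\in B$. By (S) this is submodular function minimization, which takes polynomial time~\cite{GLS81}. For graphs it is a minimum $a$--$b$ cut computation. Since $\phi=\min_\sigma\phi_\sigma$, these at most $n^4$ minimizers include a split of negative cost if there is one. This lets us compute closures.

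At a stable partition, keep the minimizers of cost at most $\Delta$ and group them by equivalence. Let $(\sigma,(A,B))$ be a cheapest member of a class $K$, and take any $(a,b)\in A\times B$. The minimizer for $(\sigma,a,b)$ costs no more and is equivalent to it. So we find every class, its cost and a member. At most $n-1$ splits are applied in the whole execution, so this search is performed $O(n+L)$ times.
\end{proof}

\subsection{Applications}

\begin{proof}[Proof of Theorem~\ref{thm:digraph}]
Take $L=n$ and $c_k=w-k$. The number of edges from $A$ to $B$ is monotone in both sets, and is submodular on the splits of a fixed set. A new edge raises it by at most $1$, and only on splits that divide its endpoints. Theorem~\ref{thm:main} gives a hierarchy with error $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cores}]
Take $L=n$ and $\ell=\alpha+1$, and let
\[c_k(A,B)=w(A,B)-\begin{cases}\max\{k,\ell\}&\text{if }|A|=1,\\ \ell&\text{if }|A|\ge2.\end{cases}\]
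The subtracted term can only grow when $A$ shrinks, so (M) holds. Condition (S) is an equality when $A$ and $A'$ are nested. If they intersect and are not nested, both have at least two elements, and (S) follows from the same property of $w$. Condition (N) holds as before. By (i), every split of a part of $P_k$ has $w\ge\ell-\alpha=1$, and every vertex of a non-singleton part has at least $k-\alpha$ neighbors in it. A set with minimum degree more than $k+\alpha$ and edge connectivity more than $\ell+\alpha$ satisfies the hypothesis of (ii).
\end{proof}

We record two further cases of Theorem~\ref{thm:main}.

\paragraph{Weighted graphs and hypergraphs.} Let a directed hyperedge have tail set $T$ and head set $H$; an undirected one has $T=H$. It contributes its nonnegative weight to $w(A,B)$ if $T\cup H\subseteq A\cup B$, $T$ meets $A$ and $H$ meets $B$. This contribution satisfies (M). It also satisfies (S): if the hyperedge counts for one split on the left side of (S), it counts for at least one on the right, and if it counts for both on the left, it counts for both on the right. Changing one weight by at most $1$ satisfies (N) with $J=T\cup H$. So the first $L$ levels of the hierarchy can be released with error $\alpha$, whatever the rank.

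\paragraph{Continual release under deletions.} Fix $k$ and a non-adaptive stream of graphs $G_1\supseteq\cdots\supseteq G_L$. Let $c_i=w_{G_i}-k$. The algorithm reads $c_i$ only at step $i$. It therefore releases the maximal $k$-edge-connected subgraphs after every update with error $\alpha$, while protecting the whole history of an edge.

\section{Pure Differential Privacy for Undirected Graphs}

In this section the cuts are public. We give a threshold mechanism whose noise, unlike that of MAT, does not grow with the number of tests that an edge influences.

Let $E$ be the set of vertex pairs, and identify the graph with its indicator vector $w\in\{0,1\}^E$. Fix $\beta\in(0,1)$, and redefine $\eta=\eps/y_0$, where $y_0=2\ln(44/\beta)$. At the start, draw independent variables $z_f$ for $f\in E$. Each is $0$ with probability $1-\beta$, and is otherwise exponential with mean $1/\eta$. Put $\tilde w=w+z$.

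A \emph{test} is a finite list of items $(F_j,\theta_j)$ with $F_j\subseteq E$ and $\theta_j\in\mathbb{R}$. Item $j$ receives a fresh exponential clock of rate $\exp(\eta(\theta_j-\tilde w(F_j)))$. The test returns the first item whose clock rings, or $\bot$ if none rings by time $1$.

\begin{lemma}\label{lem:pure}
Consider an adaptive sequence of tests in which, once item $j$ is returned, no pair of $F_j$ appears in a later test. The sequence of answers is $\eps$-edge differentially private.
\end{lemma}

\begin{proof}
Include the ringing times of the returned items in the transcript. Fix a transcript, a pair $f$ and all noise variables except $z_f$. As a function of $x=\tilde w_f$, the density of the transcript is proportional to $e^{-r\eta x}\exp(-Ue^{-\eta x})$. Here $r\in\{0,1\}$ counts the returned items containing $f$, and $U\ge0$ does not depend on $x$. If $U=0$, then $r=0$ outside a null set, and the density is constant.

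Otherwise put $y=Ue^{-\eta w_f}$ and $g(y)=y^re^{-y}$. Given $z_f\ne0$, the variable $e^{-\eta z_f}$ is uniform on $[0,1]$. After averaging over $z_f$, the density is therefore proportional to
\[M(y)=(1-\beta)g(y)+\beta\bar g(y),\qquad\text{where }\ \bar g(y)=\int_0^1g(yu)\,du=\frac1y\int_0^yg(u)\,du.\]
We claim that $|yM'(y)|\le y_0M(y)$. Since $g(yu)\ge u\,g(y)$ for $u\in[0,1]$, we have $g\le2\bar g$, and hence $|y\bar g'|=|g-\bar g|\le\bar g$. Also $|yg'|=|r-y|\,g$, which proves the claim for $y\le y_0$. For $y>y_0$ we use $\bar g(y)\ge\frac1y\int_0^1g\ge\frac1{4y}$ and $y^3e^{-y/2}\le11$ to get
\[|yg'(y)|\le y^2e^{-y}\le\frac{11e^{-y_0/2}}{y}=\frac{\beta}{4y}\le\beta\bar g(y).\]
Then $|yM'|\le2\beta\bar g\le y_0M$, as claimed.

Changing $w_f$ by $1$ changes $\ln y$ by $\eta$, and so changes $\ln M$ by at most $\eta y_0=\eps$. Averaging over the other noise variables preserves this bound.
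\end{proof}

For accuracy we use the cut counting theorem of Karger and Stein~\cite{KS96}: in a weighted undirected graph with at most $n$ vertices and minimum cut $m>0$, at most $n^{2j}$ cuts have value at most $jm$, for every integer $j\ge1$. As in~\cite{GLM10}, we add public edges to keep the minimum cut large enough for this to be useful.

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
Let $\beta=n^{-5}$ and $b=10\ln(n)/\eta=O(\log^2(n)/\eps)$. We prove error $5b$. If $5b\ge n$, singletons suffice, so assume otherwise.

Start from $\{V\}$. For $k=1,\ldots,n$, set $\kappa=k+3b$ and scan each non-singleton part $C$ as follows. Let $\mu$ run through $\kappa,\kappa/2,\kappa/4,\ldots$, ending at the first value below $n^{-2}$. For each $\mu$, run a test with one item for each unordered cut $\{A,B\}$ of $C$. Its set $F$ consists of the pairs between $A$ and $B$, and its threshold is $\kappa-\mu|A||B|$. If a cut is returned, apply it and scan the new non-singleton parts from the beginning. When every non-singleton part has completed a scan with all answers $\bot$, release the partition as $P_k$. The pairs across an applied cut never appear again, so Lemma~\ref{lem:pure} gives privacy.

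With probability at least $1-n^{-3}$ we have $z=0$. Condition on this. Call $w(A,B)+\mu|A||B|$ the \emph{$\mu$-value} of a cut. It is a cut value in a weighted graph on $C$, and a cut of $\mu$-value $v$ has rate $e^{\eta(\kappa-v)}$.

If some cut has $\mu$-value at most $\kappa-b$, the test returns $\bot$ with probability at most $\exp(-n^{10})$. Until such a failure occurs, the minimum $\mu$-value in every test is at least $\kappa/3$. This is clear for $\mu=\kappa$. For later tests, the minimum $2\mu$-value exceeded $\kappa-b\ge2\kappa/3$, and halving $\mu$ at most halves it. Since $b\le\kappa/3$, at most $n^{2i+8}$ cuts have $\mu$-value in $(\kappa+ib,\kappa+(i+1)b]$, and each has rate at most $n^{-10i}$. So the test returns a cut of $\mu$-value above $\kappa+2b$ with probability at most $\sum_{i\ge2}n^{8-8i}\le2n^{-8}$.

There are $O(n^2\log n)$ tests, so with probability $1-O(n^{-3})$ none of these failures occurs. Then every cut applied up to level $k$ has at most $k+5b$ edges, and divides no set of larger edge connectivity. By the last test of its scan, every non-singleton part of $P_k$ has edge connectivity more than $\kappa-b-1\ge k$.
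\end{proof}

\section{Lower Bounds and Related Problems}

We now prove Theorem~\ref{thm:lower}. Part (a) is a standard packing argument. The other parts are reconstruction attacks in the style of~\cite{DN03,DY08}, and use the following fact.

\begin{lemma}\label{lem:guess}
Let a graph depend on a uniform $x\in\{0,1\}^m$ so that flipping one bit changes at most two edges. Any guess for $x$ computed from a $(1,0.01)$-edge differentially private output has at least $m/10$ wrong bits in expectation.
\end{lemma}

\begin{proof}
Fix all bits but one, and let $p$ be the probability of guessing that bit correctly. Applying~\eqref{eq:group} with $t=2$ in both directions and averaging gives $p\le e^2(1-p)+0.01(1+e)$. Hence $p<0.9$.
\end{proof}

\subsection{Strengths and Directed Cuts}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $G_0$ consist of a clique on $m=\lfloor n/2\rfloor$ vertices and $n-m$ isolated vertices. For an isolated vertex $v$ and an integer $t<m$, obtain $G_v$ by joining $v$ to $t$ clique vertices. The strength between a clique vertex and an outside vertex is then $t$ for $v$ and $0$ for all the others. Estimates with error below $t/2$ identify $v$. This gives at least $m$ disjoint events, each of which has probability at least $0.99e^{-\eps t}-t\delta$ on $G_0$, by~\eqref{eq:group}. So $0.99me^{-\eps t}\le1+mt\delta\le2$, which forces $t\ge\ln(m/3)/\eps$.
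\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $m=\lfloor n/3\rfloor\ge2$. Partition $V$ into vertices $u_1,\ldots,u_m$ and two sets $S,T$ of size at least $m$, and fix $s\in S$ and $t\in T$. Include every edge with its tail in $T$ and every edge with its head in $S$. Add $s\to u_i$ if $x_i=1$, and $u_i\to t$ if $x_i=0$.

Given a split $(A,B)$ of $V$, guess $x_i=1$ exactly when $u_i\in A$. If $S\subseteq A$ and $T\subseteq B$, then $w(A,B)$ is the number of wrong guesses. In particular the minimum cut is $0$. If $j=|T\cap A|\ge1$, then $w(A,B)\ge j\max\{1,m-j\}\ge m/2$, and the same bound holds if $S$ meets $B$. So there are always at most $2w(A,B)$ wrong guesses. By Lemma~\ref{lem:guess}, $\mathbb{E}[w(A,B)]\ge m/20$ for some $x$.
\end{proof}

\subsection{Trusses and Vertex Connectivity}

In these two decompositions an edge can influence many removals without being removed itself, so there is no analogue of (N).

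\begin{proof}[Proof of Theorem~\ref{thm:lower}(c) and (d)]
Let $m$ be a power of two and let $Z=\{z_1,\ldots,z_m\}$. A vertex $y$ is joined to $z_i$ exactly when $x_i=1$. All other edges will be independent of $x$, and we pad with isolated vertices as needed. Let $W$ be an $m\times m$ Hadamard matrix whose first row is all ones. Put $Q_j=\{z_i:W_{ji}=1\}$, and let $q_j$ be the number of neighbors of $y$ in $Q_j$.

We have $(Wx)_j=2q_j-q_1$. Estimates of all the $q_j$ with error $\alpha$ therefore determine $x$ up to squared Euclidean error $9\alpha^2$, and rounding leaves at most $36\alpha^2$ wrong bits. If such estimates are available with probability $0.99$, Lemma~\ref{lem:guess} gives $36\alpha^2+0.01m\ge0.1m$, that is, $\alpha\ge\sqrt m/20$. It remains to encode the $q_j$.

For (c), add sets $H_1,H_2$ of size $m+1$, and make $Z\cup H_1$ and $Z\cup H_2$ cliques. Join $y$ to $H_1$. For each $j$, add a vertex $b_j$ joined to $H_2\cup Q_j\cup\{y\}$. In the graph without the edges $yb_j$, every edge lies in at least $m$ triangles. The edge $yb_j$ lies in exactly $q_j\le m$ triangles, whose other edges belong to that subgraph. So its truss number is $q_j$. The construction has $O(m)$ vertices.

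For (d), add instead, for each $j$, a set $H_j$ of size $3m+1$. Make $H_j\cup Q_j$ a clique, join $y$ to $2m$ vertices of $H_j$, and fix $b_j\in H_j$. The set $C_j=H_j\cup Q_j\cup\{y\}$ induces a clique with one extra vertex of degree $2m+q_j\le3m$, so its vertex connectivity is $2m+q_j$. No subset of $C_j$ containing $y$ does better. A subgraph containing $b_j$ and a vertex outside $C_j$ is disconnected by deleting $Q_j\cup\{y\}$, which has at most $m+1\le2m$ vertices. So the cohesion of $y$ and $b_j$ is $2m+q_j$. This construction has $O(m^2)$ vertices.
\end{proof}

\end{document}
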